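# Minimax Estimation of Local Lyapunov Exponents: How Accuracy Depends on the Forecast Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Lyapunov exponents of a noisy time series can be estimated at a polynomial rate when the horizon is fixed. We determine what is possible when the horizon grows. The setting is a nonlinear autoregression of any order $p\ge2$, with a bounded smooth regression function, a positive light-tailed noise density, and a largest exponent bounded below. The derivatives obey a non-flatness condition, which allows singular Jacobians.

From $n$ observations, the minimax risk for the largest $L$-step exponent is of order

$$\frac1{\log n}\exp\Big\{-\Theta\Big(\frac{\log^2n}{L+\log n}+\gamma\log n\Big)\Big\},$$

where $\gamma\in[0,1]$ is a lower bound on the gap between the first two global exponents. Without a gap, polynomial accuracy is therefore possible exactly when $L=O(\log n)$, and the minimax rate for the global exponent is $1/\log n$. A median of local exponents at a horizon of order $\log^2n$ attains this rate. We also obtain confidence intervals that adapt to the gap, and a test for chaos with the optimal separation rate.

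KEY WORDS: Lyapunov exponents; Minimax risk; Testing for chaos; Nonlinear autoregression; Remez inequality; Joint spectral radius.

## 1 Introduction

Local Lyapunov exponents (LLEs) measure how a small error in the present state grows over the next $L$ steps. Their limits as $L\to\infty$ are the global exponents, and a positive global exponent is the usual definition of noisy chaos. Lu (ms.) proved asymptotic normality of LLE estimators for fixed $L$. He also argued from examples that local exponents are informative in series where global methods fail. This raises a quantitative question: how far ahead can a record of length $n$ measure predictability, and how much accuracy is left in the global limit?

Ellner et al. (1991) and McCaffrey et al. (1992) studied consistency and convergence rates for estimates of the global exponent built from fitted Jacobians. Whang and Linton (1999) and Shintani and Linton (2004) derived limit distributions and tests. Bailey, Ellner and Nychka (1997) treated local exponents. These results concern one model at a time and do not identify the best attainable accuracy. In several dimensions the obstacle is that a long matrix product can be extremely sensitive to its factors.

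This sensitivity has its own literature. Le Page (1989) proved Hölder continuity of the top exponent of independent matrices under irreducibility and a gap. Duarte and Graxinha (2025) extended this to singular matrices under quasi-irreducibility, a gap and moment conditions. For independent invertible matrices with compact support, Avila, Eskin and Viana (2023) proved continuity in general. Pointwise moduli of continuity are given by Tall and Viana (2020), Liu and Viana (2026) and Barrientos (2026). Closest to our needs, Tall (2026) treats invertible $2\times2$ matrices driven by a finite Markov chain. At a fixed system with no gap, he bounds the bias of the $L$-step exponent by $O(L^{-1/2})$ and obtains the modulus $(\log1/\delta)^{-1/2}$.

The statistical problem needs bounds that are uniform over models, on a continuous state space, for maps that fold. They must also withstand Jacobian errors that depend on the data. We prove such bounds in every dimension, under assumptions (A) and (B) below and with no irreducibility assumption. We then prove a lower bound of the same form at every horizon.

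The phenomenon behind the lower bound is known in physics as coupling sensitivity (Daido 1984) and as the singularity of Derrida and Hilhorst (1983). Rigorous versions for independent $2\times2$ matrices are due to Genovese, Giacomin and Greenblatt (2017) and Giacomin and Greenblatt (2022); see also Duarte, Klein and Santos (2019). Here it has to be produced inside a scalar autoregression, at finite horizons, with Jacobian entries that vanish and change sign.

Subsections 1.1 and 1.2 give the model and the main theorem. Section 2 studies the fluctuations of LLEs, and Section 3 constructs estimators and confidence intervals. Section 4 proves the lower bound. Section 5 applies the results to testing for chaos, and Section 6 concludes.

### 1.1 The model and its exponents

We observe $X_0,\dots,X_n$ from the stationary solution of

$$x_{t+1}=m(X_t)+\varepsilon_{t+1},\qquad X_t=(x_t,\dots,x_{t-p+1})^T. \tag{1.1}$$

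The errors are i.i.d., centered and independent of the past. Their density $q$ is fixed, positive, continuous and of bounded variation, with $q(\xi)=O(e^{-\eta|\xi|})$ for some $\eta>0$. Gaussian noise is included. Let $\mu$ be the law with density $\frac\eta2e^{-\eta|\xi|}$.

Write $D_m$ for the gradient of $m$. The Jacobian $J(x)$ has first row $D_m(x)^T$ and remaining rows $(I_{p-1},0)$. Put $J_{s,t}=J(X_{t-1})\cdots J(X_s)$. With $\sigma_k$ denoting the $k$th largest singular value, the LLEs along the observed trajectory are

$$\lambda_k(L)=L^{-1}\log\sigma_k(J_{0,L}).$$

Their almost sure limits are the global exponents $\lambda_k=\lambda_k(\infty)\in[-\infty,\infty)$.

For $K\ge1$ and $0<\alpha\le1$, let $\mathcal M$ be the class of functions $m$ satisfying the following two assumptions.

**(A)** $|m|\le K$, $|D_m|\le K$, and $|D_m(x)-D_m(x')|\le K|x-x'|^\alpha$.

**(B)** Let $Q$ be any real function of $p$ vectors that is affine in each. Fix arbitrary values of $x_t$ for $t\neq0$, and put $F(x_0)=Q(D_m(X_0),\dots,D_m(X_{p-1}))$. Then, with $0^{-\alpha}=\infty$,

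$$\int|F|^{-\alpha}\,d\mu\le K(\sup|F|)^{-\alpha}. \tag{1.2}$$

Assumption (B) is a Remez inequality, of the kind used by Kleinbock and Margulis (1998). It allows $F$ to have zeros or to vanish identically, so folds and redundant lags are permitted. Some condition of this kind is needed even for $p=1$. Making $m'$ extremely small on a remote interval can lower $\lambda_1=\mathrm E\log|m'(x_0)|$ by any amount, with almost no effect on the sample.

**Lemma 1** *Let $\chi(\xi)$ be $\xi$ modulo $2\pi$, or let $\chi(\xi)=\tanh\xi$. Suppose that $m_\theta(x)=G(\chi(x_1),\dots,\chi(x_p),\theta)$, where $\theta$ ranges over a compact set and $G$ is real analytic near the closure of the range of its arguments. Then all $m_\theta$ satisfy (A) and (B) with common $K$ and $\alpha$.*

Examples are trigonometric polynomials and polynomials in the $\tanh x_j$. The latter approximate any $C^1$ function, with its gradient, on compact sets. The proof uses the ideal of Taylor coefficients, as in Roytwarf and Yomdin (1997).

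PROOF. Assumption (A) is clear. Normalize the coefficients of $Q$. In the variable $v=\chi(x_0)$, the function in (B) is $F(v,w)$, jointly analytic in $v$ and in a parameter $w$ that ranges over a compact set.

Near a point $(v_0,w_0)$ write $F=\sum_jc_j(w)(v-v_0)^j$. Finitely many germs $c_0,\dots,c_N$ generate the ideal of all the $c_j$. Cartan's theorem on privileged neighborhoods (Hervé 1963) says that, on suitable arbitrarily small polydiscs, a bounded holomorphic member of this ideal is a combination of the generators, with multipliers bounded by a constant times its supremum. With Cauchy's estimates this gives

$$|c_j(w)|\le C^{j+1}\max_{i\le N}|c_i(w)|\quad\text{near }w_0.$$

Unless $F(\cdot,w)\equiv0$, the function $F/\max_{i\le N}|c_i|$ therefore lies in a compact family of nonzero holomorphic functions on a disc about $v_0$. On a smaller interval, a fixed negative power of these functions has bounded integral. Their suprema on any fixed subinterval are bounded above and below.

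Cover the range of $v$ by finitely many overlapping intervals of this kind. The normalizing factors are then all comparable to $\sup|F|$. Compactness in $w$ gives (1.2) for Lebesgue measure in $v$. The image of $\mu$ under $\chi$ has a density in $L^{1+\epsilon}$ for some $\epsilon>0$, so Hölder's inequality finishes the proof. □

### 1.2 Effect of the horizon

From now on, $c$ and $C$ are positive constants depending only on $p,q,\eta,K,\alpha$, and $n$ exceeds such a constant. Put

$$u=\log n,\qquad r_n(L,\gamma)=\frac{u^2}{L+u}+\gamma u .$$

The minimax risk, with the infimum taken over all estimators $T$, is

$$\mathcal R_n(L,\gamma)=\inf_T\ \sup\big\{\mathrm E_m|T-\lambda_1(L)|:\ m\in\mathcal M,\ \lambda_1\ge-K,\ \lambda_1-\lambda_2\ge\gamma\big\}.$$

**Theorem 1** *Let $p\ge2$. Let $K$ be large enough and $\alpha$ small enough, depending only on $p$ and the noise. For all $L\in\{1,\dots,n\}\cup\{\infty\}$ and $0\le\gamma\le1$,*

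$$\frac c{\log n}\,e^{-Cr_n(L,\gamma)}\ \le\ \mathcal R_n(L,\gamma)\ \le\ \frac C{\log n}\,e^{-cr_n(L,\gamma)}. \tag{1.3}$$

*The upper bound is attained by an estimator that does not use $\gamma$.*

For $\gamma=0$ there are three regimes.

| Horizon | Minimax risk |
|---|---|
| $L=O(\log n)$ | $n^{-\Theta(1)}$ |
| $L\asymp(\log n)^{1+s}$, $0<s<1$ | $\exp\{-\Theta((\log n)^{1-s})\}$ |
| $L\ge\log^2n$, including $L=\infty$ | $\Theta(1/\log n)$ |

The lower bound uses only analytic families with at most three parameters. Additional smoothness therefore cannot remove the logarithmic rate.

## 2 Fluctuations of local Lyapunov exponents

Let $\mathcal F_t$ be the past up to time $t$. By (A), the conditional density of $x_{t+1}$ with respect to $\mu$ is at most $C$, and is bounded below on each bounded interval. Two copies of the chain can thus be coupled to agree after a time $\tau$ with $\mathrm P(\tau>j)\le Ce^{-cj}$, whatever their initial states. In particular, the chain mixes at a uniform geometric rate.

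Since $q$ has bounded variation, the transition laws under $m$ and $m'$ differ by at most $C\sup|m-m'|$ in total variation. By mixing, so do the stationary laws. Hence the laws of the sample satisfy

$$\|\mathrm P_m-\mathrm P_{m'}\|_{TV}\le Cn\sup|m-m'|. \tag{2.1}$$

### 2.1 Changing a few observations

Call a bounded continuous function $F\ge0$ of finitely many coordinates *regular* if (1.2) holds in each coordinate, for all values of the others. Fixing some coordinates preserves regularity.

Fix $k\le p$ and let $A_{s,t}=\wedge^kJ_{s,t}$ be the $k$th exterior power. Every minor of $J$ is affine in $D_m$. By (B), $|\phi(A_{s,t})|$ is therefore regular for every linear functional $\phi$. So is the operator norm $\|A_{s,t}\|$, as one sees by choosing a functional that attains the norm at any given point.

For a set $I$ of coordinates, define

$$R_I=\log\sup_{x_I}F-\log F .$$

This is the largest gain in $\log F$ available by changing the coordinates in $I$.

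**Lemma 2** *Let $F\not\equiv0$ be a regular function of $x_1,\dots,x_L$. Suppose that these variables follow (1.1), with any $m\in\mathcal M$ and any initial law, or are i.i.d. with law $\mu$. Then $F>0$ almost surely, and $\mathrm Ee^{\alpha R_I}\le C^{|I|}$.*

PROOF. Applying (1.2) to one coordinate at a time gives

$$\int F^{-\alpha}\,d\mu^I\le K^{|I|}\Big(\sup_{x_I}F\Big)^{-\alpha}.$$

This proves positivity and the i.i.d. case.

Given $X_0$, the joint density with respect to $\mu^L$ is a product of transition densities. At most $(p+1)|I|$ factors involve $x_I$; bound each of them by $C$. The remaining product does not involve $x_I$, and it has integral one, as is seen by integrating backwards in time. Now integrate $e^{\alpha R_I}$ over $x_I$ first. □

**Lemma 3** *For such an $F$ and the chain (1.1), $\mathrm E(\log F\mid X_0=z)$ varies by at most $C$ with $z$. Moreover,*

$$\mathrm P(|\log F-\mathrm E\log F|>v)\le2e^{-cv^2/(L+v)}.$$

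PROOF. We use the standard combination of coupling and martingales. If two coupled paths agree outside $[1,\tau]$, then

$$|\log F(x)-\log F(x')|\le R_{[1,\tau]}(x)+R_{[1,\tau]}(x').$$

By Lemma 2, each term exceeds $v$ with probability at most $\mathrm P(\tau>j)+C^je^{-\alpha v}$. Taking $j$ to be a small multiple of $v$ gives the bound $Ce^{-cv}$. This proves the first assertion.

Next condition on $\mathcal F_{t-1}$, draw $x_t$ and $x_t'$ independently, and couple the two futures. The martingale difference

$$\zeta_t=\mathrm E(\log F\mid\mathcal F_t)-\mathrm E(\log F\mid\mathcal F_{t-1})$$

equals $\mathrm E\{\log F(x)-\log F(x')\mid\mathcal F_t\}$. The same tail bound and Jensen's inequality give $\mathrm E(e^{c|\zeta_t|}\mid\mathcal F_{t-1})\le C$. Thus $\mathrm E(e^{\theta\zeta_t}\mid\mathcal F_{t-1})\le e^{C\theta^2}$ for $|\theta|\le c$. The term $\mathrm E(\log F\mid\mathcal F_0)-\mathrm E\log F$ is bounded and centered, so Chernoff's bound applies. □

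### 2.2 Distance from the global exponents

For a bounded set $\Sigma$ of matrices, let $\|\Sigma^N\|$ be the supremum of the norms of products of $N$ members. Its joint spectral radius is $\rho(\Sigma)=\lim\|\Sigma^N\|^{1/N}$. The next lemma is a variant of an inequality of Bochi (2003), and its proof also uses diagonal rescaling.

**Lemma 4** *Let $\Sigma$ consist of $d\times d$ matrices. If $\rho(\Sigma)<\rho$ and $\|\Sigma\|\le M\rho$ with $M\ge1$, then $\|\Sigma^N\|\le(d^{3/2}\rho)^NM^{d-1}$.*

PROOF. We may take $\rho=1$. The norm $v\mapsto\sup_{N\ge0}\sup_{B\in\Sigma^N}|Bv|$ is finite, and no member of $\Sigma$ increases it. By John's theorem it is within a factor $\sqrt d$ of a Euclidean norm. After an orthogonal change of basis, there are therefore $0<w_1\le\dots\le w_d$ with

$$|B_{ij}|\le\min(M,\sqrt d\,w_j/w_i),\qquad B\in\Sigma.$$

Define $w_1'=1$ and $w'_{i+1}/w'_i=\min(M,w_{i+1}/w_i)$. For any $i,j$, either $w_i'/w_j'\le w_i/w_j$ or $w_i'/w_j'\le1/M$. In both cases $|B_{ij}|w_i'/w_j'\le\sqrt d$. Conjugation by $\mathrm{diag}(w')$ thus makes every norm at most $d^{3/2}$. This diagonal matrix has condition number at most $M^{d-1}$. □

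Put $S_{s,t}=\log\|A_{s,t}\|$ and $\bar S_\ell=\mathrm ES_{0,\ell}$. Then $S_{0,L}/L=\lambda_1(L)+\dots+\lambda_k(L)$. By subadditivity,

$$\Gamma_k:=\lambda_1+\dots+\lambda_k=\lim_\ell\bar S_\ell/\ell=\inf_\ell\bar S_\ell/\ell.$$

Let $K'=pK+1$ and $\Gamma_k^*=\max(\Gamma_k,-K')$. If $\lambda_k\ge-K$, then $\Gamma_j^*=\Gamma_j$ for all $j\le k$. We omit the index $k$ when it is fixed.

**Theorem 2** *For all $m\in\mathcal M$, $\ell\ge1$ and $v>0$,*

$$\Gamma\ell\le\bar S_\ell\le\Gamma^*\ell+C\sqrt\ell, \tag{2.2}$$

$$\mathrm P\Big(\max_{0\le s\le t\le\ell}\{S_{s,t}-\Gamma^*(t-s)\}>v\Big)\le Ce^{-cv^2/\ell}. \tag{2.3}$$

*If $\Gamma=\Gamma^*$, then also*

$$\mathrm P(|S_{0,\ell}-\Gamma\ell|>v)\le Ce^{-cv^2/(\ell+v)}. \tag{2.4}$$

PROOF. We replace a random block product by a deterministic set of matrices whose largest products grow at the typical rate. Lemma 4 then controls transient growth.

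Let $\ell\ge2p$, and call the states $X_{j\ell}$ junctions. Write

$$A_{(j-1)\ell,j\ell}=G(X_{(j-1)\ell},\omega_j,X_{j\ell}),\qquad \omega_j=(x_{(j-1)\ell+1},\dots,x_{j\ell-p}).$$

*Step 1: finitely many junction values suffice.* A junction $z$ enters $2p-1$ gradients. These also depend on the $p-1$ coordinates on each side of it, which we denote by $y$. Let $V_y$ be the space of functions of $z$ that are affine in each of these gradients. Its dimension is at most $d_0=(p+1)^{2p-1}$.

For $Z=(z_1,\dots,z_{d_0})$, let $H(y,Z)\in[1,\infty]$ be the least constant such that $\sup|f|\le H\max_j|f(z_j)|$ for all $f\in V_y$. Take a basis $(f_i)$ of $V_y$ and put $F=|\det(f_i(z_j))|$, with $i,j\le\dim V_y$. This function is regular and not identically zero. Cramer's rule gives $H\le d_0\sup F/F$.

By Lemma 2, the average of $\log H(y,Z)$ over $Z$ with i.i.d. $\mu$ coordinates is at most $C$, for every $y$. By Fubini's theorem we can fix $Z$ so that $\mathrm E\log H(y,Z)\le C$ when $y$ has its stationary law.

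The neighbors $y_j$ of junction $j$ contain no junction coordinates. Replacing the junctions one at a time therefore gives

$$\|A_{0,N\ell}\|\le\prod_{j=0}^NH(y_j,Z)\ \max_{z_0,\dots,z_N\in Z}\|G_N\cdots G_1\|,\qquad G_j=G(z_{j-1},\omega_j,z_j). \tag{2.5}$$

*Step 2: a set of typical matrices.* For $z,z'\in Z$ and linear functionals $\phi$, define

$$\mathcal N(\phi)=\exp\mathrm E\log|\phi(G(z,\omega_1,z'))|,\qquad \mathcal K(z,z')=\{B:|\phi(B)|\le\mathcal N(\phi)\text{ for all }\phi\}.$$

Regard $\phi$ as a functional on the span of the values of $G(z,\cdot,z')$. If that span is zero, then $\mathcal K=\{0\}$ and nothing further is needed. Otherwise $\mathcal N$ is homogeneous, and by Lemma 2 it lies between $C^{-\ell}\sup|\phi(G)|$ and $\sup|\phi(G)|$. The set $\{\mathcal N\le1\}$ is thus bounded and spans the dual space.

Choose a basis $(\phi_i)$ in this set whose determinant is at least half the supremum in absolute value. By Cramer's rule, every member of the set has coefficients at most 2 in absolute value in this basis. Hence $G(z,\omega,z')\in T(\omega)\mathcal K(z,z')$, where

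$$T(\omega)=1+2\sum_{z,z'}\sum_i|\phi_i(G(z,\omega,z'))|.$$

The sum has at most $C$ terms, and each has nonpositive expected logarithm. Lemma 3 gives $\mathrm E\log T(\omega_1)\le C\sqrt\ell$.

Let $\Sigma$ be the set of block matrices indexed by $Z$ that have one block, in some position $(z',z)$, taken from $\mathcal K(z,z')$, and all other blocks zero. Their size $d$ depends only on $p$ and $k$. From (2.5),

$$\bar S_{N\ell}\le\log\|\Sigma^N\|+CN\sqrt\ell. \tag{2.6}$$

*Step 3: the reverse inequality.* Fix $z_j\in Z$, matrices $B_j\in\mathcal K(z_{j-1},z_j)$, and a functional $\phi$ of norm one. Lemma 2, applied to all junction coordinates, gives

$$\bar S_{N\ell}\ge\mathrm E\log|\phi(G_N\cdots G_1)|-CN .$$

Given $\mathcal F_{(j-1)\ell}$, the map $\psi(B)=\phi(B_N\cdots B_{j+1}BG_{j-1}\cdots G_1)$ is a fixed linear functional. By Lemma 3,

$$\mathrm E\{\log|\psi(G_j)|\mid\mathcal F_{(j-1)\ell}\}\ge\log\mathcal N(\psi)-C\ge\log|\psi(B_j)|-C .$$

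Use this for $j=N,\dots,1$ and take suprema. We obtain

$$\log\|\Sigma^N\|\le\bar S_{N\ell}+CN .$$

In particular, $\log\rho(\Sigma)\le\Gamma\ell+C$ and $\log\|\Sigma\|\le\bar S_\ell+C$.

*Step 4: recursion.* Put $e_\ell=(\bar S_\ell-\Gamma^*\ell)_+$. This sequence is subadditive, and $e_\ell\le C\ell$. Apply Lemma 4 with $\log\rho=\Gamma^*\ell+C$ and $\log M=e_\ell$. By (2.6),

$$e_{N\ell}\le(d-1)e_\ell+CN\sqrt\ell .$$

For $N=4d^2$ this implies

$$\frac{e_{N\ell}}{\sqrt{N\ell}}\le\frac12\,\frac{e_\ell}{\sqrt\ell}+C .$$

So $e_\ell\le C\sqrt\ell$ along the powers of $N$. Expanding a general $\ell$ in base $N$ and using subadditivity proves (2.2).

*Step 5: tails.* Lemma 3 and (2.2) give (2.4). Since $S_{0,\ell}-\Gamma^*\ell\le C\ell$, they also give $\mathrm P(S_{0,\ell}-\Gamma^*\ell>v)\le Ce^{-cv^2/\ell}$.

For (2.3) we may assume that $\ell$ is a power of 2 and $v^2\ge\ell$. Every interval is a union of dyadic intervals, with at most two of each length $2^{-j}\ell$. Allow each dyadic interval of that length an excess of $2^{-j/4}v/20$. By submultiplicativity the total excess is then at most $v$. Some allowance is exceeded with probability at most

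$$\sum_{j\ge0}C2^j\exp(-c2^{j/2}v^2/\ell)\le Ce^{-cv^2/\ell}.\qquad\square$$

### 2.3 Effect of a gap

Let $\gamma_k=\min(1,\lambda_k-\lambda_{k+1})$, with $\gamma_0=\gamma_p=1$. Define the *defect* of two adjacent products by

$$\Delta(s,t,t')=S_{s,t}+S_{t,t'}-S_{s,t'}\ge0 .$$

With a gap, the defect depends very little on the remote past.

**Lemma 5** *Let $m\in\mathcal M$, $\lambda_k\ge-K$ and $0<\beta\le\gamma_k$. Suppose that $\beta^2\ell\ge1/2$ and that $\beta\ell$ exceeds a large constant. Fix $t\le2\ell$ and put $\Delta_j=\Delta(-j,0,t)$. Then for all $j'\ge\ell$,*

$$\mathrm E|\Delta_{j'}-\Delta_\ell|\le C\beta\ell\,e^{-c\beta^2\ell}.$$

PROOF. For $k=p$ all defects vanish, so let $k<p$. For $j\ge\ell$, Theorem 2 shows that each of the following fails with probability at most $Ce^{-c\beta^2j}$:

(i) a given defect over a total length at most $3j$ is at most $\beta j/16$;

(ii) $\sigma_2(A_{-j,0})/\sigma_1(A_{-j,0})\le e^{-\beta j/2}$.

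For (ii), the ratio equals $\|\wedge^{k-1}J_{-j,0}\|\,\|\wedge^{k+1}J_{-j,0}\|/\|\wedge^kJ_{-j,0}\|^2$, and $\Gamma_{k-1}+\Gamma^*_{k+1}-2\Gamma_k\le-\beta$, where $\Gamma_0=0$.

Write $\Pi(B)=BB^T/\|B\|^2$. Whenever $BB'\ne0$,

$$\|\Pi(BB')-\Pi(B)\|\le C\epsilon,\qquad\epsilon=\sigma_2(B)\|B'\|/\|BB'\|. \tag{2.7}$$

Indeed, let $v$ be the leading left singular vector of $B$. Both $B/\|B\|$ and $BB'/\|BB'\|$ are within $\epsilon$ of matrices with range in $\mathbb Rv$. So both values of $\Pi$ are within $C\epsilon$ of $vv^T$.

Put $\Pi_j=\Pi(A_{-j,0})$. For $j\le j'\le2j$, statements (i), (ii) and (2.7) give $\|\Pi_{j'}-\Pi_j\|\le Ce^{-\beta j/4}$ outside an event of probability $Ce^{-c\beta^2j}$. Summing over successive doublings extends this to any given $j'\ge j$. Also,

$$e^{-2\Delta_j}=\|A_{0,t}\Pi_jA_{0,t}^T\|/\|A_{0,t}\|^2,$$

which is a 1-Lipschitz function of $\Pi_j$. Thus, outside an event of probability $Ce^{-c\beta^2j}$,

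$$\Delta_j\le\beta j/16,\qquad|\Delta_{j'}-\Delta_j|\le Ce^{-\beta j/8}. \tag{2.8}$$

It follows that $\mathrm P(\Delta_{j'}>\beta j)\le Ce^{-c\beta^2j}$ for $\ell\le j\le j'$. For $j>j'$ the same bound follows from (i). Hence $(\mathrm E\Delta_{j'}^2)^{1/2}\le C\beta\ell$. Now use (2.8) with $j=\ell$, and the Cauchy–Schwarz inequality on the exceptional event. □

## 3 Estimation at every horizon

### 3.1 Derivative estimation

We need a gradient estimator such that, for some $0<\kappa\le1$ and uniformly over $\mathcal M$,

$$\mathrm P\big(|\hat D_m(X_t)-D_m(X_t)|>n^{-\kappa}\big)\le n^{-\kappa},\qquad0\le t<n. \tag{3.1}$$

Any method with this property may be used, and it may be fitted to the whole sample.

**Lemma 6** *An estimator satisfying (3.1) exists.*

PROOF. Put $h=n^{-1/(32p)}$ and partition $\mathbb R^p$ into cubes of side $h^2$. On each cube let $\hat m$ be the average of the $x_{t+1}$ for which $X_t$ lies in the cube, or zero if there are none. Let $\hat D_m$ consist of the difference quotients of $\hat m$ with step $h$.

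Call a cube heavy if its stationary probability is at least $n^{-1/8}$. There are at most $n^{1/8}$ heavy cubes. The number of visits to a cube and the corresponding sum of errors both have variance $O(n)$. Chebyshev's inequality at level $n^{3/4}$ shows that $|\hat m-m|\le Ch^2$ on all heavy cubes, with probability at least $1-Cn^{-3/8}$.

The other cubes have total probability at most $C(u^2/h^2)^pn^{-1/8}+Ce^{-cu^2}\le h$. Shifting one coordinate of $X_t$ by $h$ changes its $p$ successive conditional means by at most $Ch$. It therefore changes the law of $X_t$ by at most $Ch$ in total variation. So $X_t$ and its $p$ shifts lie in heavy cubes with probability at least $1-Ch$. The gradient error is then at most $Ch^\alpha$. □

### 3.2 Estimators on short blocks

Let $\hat A_{s,t}$ and $\hat S_{s,t}$ be the plug-in estimates. Consider a block $[0,\ell)$ with $\ell\le4u^2$; everything below applies equally to its translates. Let $M$ be the maximum in (2.3).

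Call the block *tame* if $M\le\kappa u/5$ and, in case $\Gamma=\Gamma^*$, also $S_{0,\ell}\ge\Gamma\ell-\kappa u/5$. Call it *well fitted* if all its gradient errors are at most $n^{-\kappa}$. By Theorem 2 and (3.1),

$$\mathrm P(\text{not tame})\le Ce^{-cu^2/(\ell+u)},\qquad\mathrm P(\text{not well fitted})\le\ell n^{-\kappa}. \tag{3.2}$$

Expand $\hat A_{0,\ell}$ according to the positions of the errors. A term with $j$ errors contains $j+1$ true subproducts. On a tame, well fitted block this gives

$$e^{-\Gamma^*\ell}\|\hat A_{0,\ell}-A_{0,\ell}\|\le\sum_{j\ge1}\binom\ell j(Cn^{-\kappa})^je^{(j+1)M}\le n^{-\kappa/2}.$$

No independence of the errors is used. On such a block, consequently,

$$|\max(\hat S_{0,\ell},-K'\ell)-\Gamma^*\ell|\le u,\qquad\text{and}\quad|\hat S_{0,\ell}-S_{0,\ell}|\le n^{-\kappa/4}\ \text{ if }\Gamma=\Gamma^*. \tag{3.3}$$

Take $\ell_0=\lfloor c_0u^2\rfloor$, with $c_0\le1$ so small that the first bound in (3.2) is at most $1/8$. Let $\tilde\Gamma_k$ be the median of $\hat S/\ell_0$ over the consecutive blocks of length $\ell_0$, truncated to $[-K',K']$. Thus $\tilde\Gamma_1$ is a truncated median of ordinary plug-in LLEs.

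**Lemma 7** *With $C_0=2/c_0$, for every $m\in\mathcal M$,*

$$\mathrm P\Big(\max_{k\le p}|\tilde\Gamma_k-\Gamma_k^*|>C_0/u\Big)\le n^{-c}.$$

PROOF. By mixing and Chebyshev's inequality, the fraction of blocks that are not tame exceeds $1/4$ with probability at most $C\ell_0/n$. By Markov's inequality, the fraction that are not well fitted exceeds $1/8$ with probability at most $8\ell_0n^{-\kappa}$. Outside these events, a majority of the blocks satisfy (3.3). □

If two models are within $n^{-2}$ of each other, then by (2.1) some sample makes the median accurate for both. Hence, for $m,m'\in\mathcal M$,

$$\sup|m-m'|\le n^{-2}\quad\Longrightarrow\quad|\Gamma_k^*(m)-\Gamma_k^*(m')|\le2C_0/u. \tag{3.4}$$

Now suppose $\lambda_k\ge-K$. For a block of length $\ell\le4u^2$, let $\check S$ be $\hat S$ truncated to the interval $\tilde\Gamma\ell\pm(4C_0+1)u$.

When the medians are accurate, $|\check S-\Gamma\ell|\le Cu$, and the truncation is inactive on tame, well fitted blocks. In all cases $|\check S-\Gamma\ell|\le Cu^2$. Moreover, $\mathrm E(S-\Gamma\ell)^2\le Cu^2$. Combining (3.2), (3.3), Lemma 7 and Cauchy–Schwarz gives $\mathrm E|\check S-S|\le Cue^{-cu^2/(\ell+u)}$. The factor $u^2/\ell$ is bounded by a polynomial in $u^2/(\ell+u)$. After decreasing $c$, we obtain

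$$\ell^{-1}\mathrm E|\check S-S|\le\frac Cu\,e^{-cu^2/(\ell+u)}. \tag{3.5}$$

### 3.3 Risk of the LLE estimators

Given a working gap $\beta\in[1/u,1]$, put $\ell=\lfloor u/\beta\rfloor$. If $L<2\ell$, let $\hat\Gamma_k(L;\beta)=\check S_{0,L}/L$. Otherwise choose $0=t_0<\dots<t_N=L$, with $N\ge2$ and spacings in $[\ell,2\ell]$, and let

$$\hat\Gamma_k(L;\beta)=\frac1L\Big\{\sum_{j=1}^{N-1}\check S_{t_{j-1},t_{j+1}}-\sum_{j=1}^{N-2}\check S_{t_j,t_{j+1}}\Big\}. \tag{3.6}$$

This combination of single and double blocks comes from the avalanche principle of Goldstein and Schlag (2001).

The working gap is chosen from the data. With $\tilde\Gamma_0=0$ and $\tilde\gamma_p=1$, put

$$\tilde\gamma_k=\min(1,\,2\tilde\Gamma_k-\tilde\Gamma_{k-1}-\tilde\Gamma_{k+1}),\qquad\hat\beta_k=u^{-1}\max(1,\lfloor u\tilde\gamma_k-4C_0\rfloor).$$

With $\hat\Gamma_0=0$ and $\hat\beta_0=1$, our estimators are

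$$\hat\lambda_k(L)=\hat\Gamma_k(L;\hat\beta_k)-\hat\Gamma_{k-1}(L;\hat\beta_{k-1}),\qquad\hat\lambda_k(\infty)=\hat\lambda_k(n).$$

**Theorem 3** *Let $1\le k\le p$, $m\in\mathcal M$ and $\lambda_k\ge-K$. Put $\gamma=\min(\gamma_{k-1},\gamma_k)$. For all $L\in\{1,\dots,n\}\cup\{\infty\}$,*

$$\mathrm E|\hat\lambda_k(L)-\lambda_k(L)|\le\frac C{\log n}\,e^{-cr_n(L,\gamma)}.$$

The case $k=1$ gives the upper bound in Theorem 1.

PROOF. Call $\beta$ admissible if $\beta=1/u$ or $\beta\le\gamma_k$. We first show that for admissible $\beta$ and $L\le n$,

$$\mathrm E|\hat\Gamma_k(L;\beta)-S_{0,L}/L|\le Cu^{-1}e^{-cr_n(L,\beta)}. \tag{3.7}$$

If $L<2\ell$, then $\beta u\le3u^2/(L+u)$, and (3.5) suffices.

If $L\ge2\ell$, then $r_n(L,\beta)\le2\beta u$. By (3.5), replacing each $\check S$ by $S$ in (3.6) costs at most $Cu^{-1}e^{-c\beta u}$ in expectation. After this replacement, the difference from $S_{0,L}/L$ is exactly

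$$\frac1L\sum_{j=1}^{N-1}\big\{\Delta(0,t_j,t_{j+1})-\Delta(t_{j-1},t_j,t_{j+1})\big\}.$$

When $\beta\le\gamma_k$, apply Lemma 5 to both defects. The expected absolute value is at most $C\beta e^{-c\beta u}$, which is at most $Cu^{-1}e^{-c\beta u/2}$.

When $\beta=1/u$, use that the defects are nonnegative. The first ones sum to $\sum_jS_{t_j,t_{j+1}}-S_{0,L}$. By (2.2), each of the two sums of defects has expectation at most $CN\sqrt\ell\le CL/u$. This proves (3.7).

When the medians are accurate, $|\tilde\gamma_k-\gamma_k|\le4C_0/u$. Then $\hat\beta_k$ is one of at most $C$ admissible values, all within $C/u$ of $\gamma_k$. Sum (3.7) over these values.

The remaining event has probability at most $n^{-c}$. The estimator is always bounded by $Cu$, and $S_{0,L}/L$ has bounded second moment. This event therefore contributes a negative power of $n$, which is absorbed because $r_n\le2u$.

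Combining the bounds for $k$ and $k-1$ proves the theorem for finite $L$. For $L=\infty$, (2.4) gives

$$\mathrm E|\lambda_k(n)-\lambda_k|\le Cn^{-1/2}, \tag{3.8}$$

which is absorbed in the same way. □

### 3.4 Confidence intervals

The risk bound depends on the model only through the gap. An error of order $1/\log n$ in the gap changes the bound by a constant factor. So the bound itself can be estimated.

**Corollary 1** *Under the conditions of Theorem 3, let $\hat\beta=\min(\hat\beta_{k-1},\hat\beta_k)$ and $0<\epsilon<1$. For suitable constants, the interval*

$$\hat\lambda_k(L)\pm\frac C{\epsilon\log n}\,e^{-cr_n(L,\hat\beta)}$$

*covers $\lambda_k(L)$ with probability at least $1-\epsilon-n^{-c}$. With probability at least $1-n^{-c}$, its length is at most $C/\epsilon$ times the bound in Theorem 3.*

PROOF. When the medians are accurate, $|r_n(L,\hat\beta)-r_n(L,\gamma)|\le C$. Apply Lemma 7 and Markov's inequality. □

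## 4 The lower bound

Write $r=r_n(L,\gamma)$. Subsections 4.1–4.3 treat the main range $r\le c_1u$, where $c_1$ is a small constant chosen last. We take $L\le n$ until the end of Subsection 4.3. In this range $L\ge u$.

### 4.1 Two weakly coupled channels

Let $g_1(y)=a\sin2y$ and $g_2(x)=b\sin x$, and consider

$$m_\delta(X_t)=g_2(x_t)+g_1(y_t)+\delta\cos x_{t-1},\qquad y_t=x_t-g_2(x_{t-1}). \tag{4.1}$$

At $\delta=0$ the series $y_t$ is an autoregression of order one, and it drives $x_t$. In the coordinates $(y_t,x_{t-1})$, the two-dimensional Jacobian is

$$B_t^\delta=\begin{pmatrix}g_1'(y_t)&-\delta\sin x_{t-1}\\1&g_2'(x_{t-1})\end{pmatrix}.$$

The coordinate change and its inverse have bounded derivatives. Put $w_t(1)=\log|g_1'(y_t)|$ and $w_t(2)=\log|g_2'(x_{t-1})|$. Expectations are under $m_0$ unless indicated otherwise.

Let $\gamma'=\gamma+6C_0/u\le1$. The noise density modulo $2\pi$ is bounded, so $\mathrm Ew_t(1)-\log a$ and $\mathrm Ew_t(2)-\log b$ are bounded by constants depending only on $q$. Both expectations are continuous in the parameters: integrate out the last noise term and use (2.1). The first depends only on $a$. We can thus choose $a$ and then $b$, in a compact subset of $(0,\infty)$ depending only on $q$, so that

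$$\mathrm Ew_t(1)=0,\qquad\mathrm Ew_t(2)=-\gamma'.$$

By Lemma 1, all these $m_\delta$ with $|\delta|\le1$ lie in $\mathcal M$ when $K$ is large and $\alpha$ is small. Since $B_t^0$ is triangular, $m_0$ has $\lambda_1=0$ and $\lambda_2=-\gamma'$. By (3.4), every $m_\delta$ with $|\delta|\le n^{-2}$ has $\lambda_1\ge-K$ and $\lambda_1-\lambda_2\ge\gamma$. These models all enter the supremum defining $\mathcal R_n(L,\gamma)$.

### 4.2 The gain from switching channels

Without coupling, a perturbation can change channel only once. With coupling it can change repeatedly, at a cost of order $\log(1/|\delta|)$ each time. The difficulty is to rule out cancellation between different routes.

We average over $\delta$, in the spirit of the subharmonicity argument of Herman (1983). Let $\nu$ be the centered Cauchy law of scale $n^{-4}$, conditioned on $|\delta|\le n^{-2}$.

**Lemma 8** *If a polynomial $P$ has degree at most $n$ and lowest term $P_i\delta^i$, then $\int\log|P|\,d\nu\ge\log|P_i|-4iu-1$.*

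PROOF. Put $s=n^{-4}$. By Poisson's formula, the mean of $\log|\delta-z|$ under the unconditioned Cauchy law is

$$\tfrac12\log\{(\operatorname{Re}z)^2+(|\operatorname{Im}z|+s)^2\}\ge\log\max(|z|,s).$$

The function $\log\{|\delta-z|/\max(|z|,s)\}$ is at most $\log(1+|\delta|/s)$. Its integral over $|\delta|>n^{-2}$ is therefore at most $Cun^{-2}$, and its mean under $\nu$ is at least $-1/n$. Sum over the roots of $P$. □

An *itinerary* is a sequence $\iota_0,\dots,\iota_{L-1}$ in $\{1,2\}$. Its value is $V(\iota)=\sum_tw_t(\iota_t)$. It *switches* at $t$ if $\iota_t\neq\iota_{t-1}$. Let $S^\delta=\log\|J_{0,L}\|$, computed from $m_\delta$ along the observed path.

**Lemma 9** *There is a random variable $U\ge0$ with $\mathrm EU\le CLn^{-c}$, and a random itinerary $\iota^0$ of the form $1,\dots,1,2,\dots,2$ (possibly constant), with the following property. For every itinerary $\iota$ with $j$ switches, spaced at least three steps apart,*

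$$\int(S^\delta-S^0)\,d\nu\ge V(\iota)-V(\iota^0)-C_1u(j+1)-U. \tag{4.2}$$

PROOF. Choose $x^*\in\{b+\pi/4,\,b+3\pi/4\}$ with $|\cos x^*|\ge2^{-1/2}$. Let $U_0$ be the sum of $(-\log|f|-u)_+$ over $0\le t<L$ and over the four values

$$f=g_1'(y_t),\quad g_2'(x_{t-1}),\quad g_1'(\pi/2-g_2(x_{t-1})),\quad g_1'(x_t-g_2(x^*)).$$

Each satisfies $\mathrm P(|f|\le\epsilon)\le C\sqrt\epsilon$, so $\mathrm EU_0\le CLn^{-1/2}$.

First take $\delta=0$. Each row of $J_{0,L}$ is the first row of a product of length between $L-p+1$ and $L$. By triangularity, its entries are sums of at most $CL$ monomials with bounded coefficients. Each monomial follows an itinerary $1,\dots,1,2,\dots,2$, with at most $p$ factors omitted. Since $\log L\le u$, the best itinerary $\iota^0$ of this form satisfies

$$S^0\le V(\iota^0)+Cu+U_0. \tag{4.3}$$

Given $\iota$, form a new path $x^\iota$ by setting $(x_t,x_{t-1})=(x^*,\pi/2)$ at each switch time. At those times both diagonal entries of $B_t^\delta$ vanish.

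Write $\delta=\epsilon^2$ and conjugate by $\mathrm{diag}(\epsilon,1)$, so that both off-diagonal entries carry a factor $\epsilon$. At a switch time the matrix is then $\epsilon$ times a signed transposition. At every other time it is diagonal up to $O(\epsilon)$.

It follows that the $(\iota_{L-1},\iota_0)$ entry of $B_{L-1}^\delta\cdots B_0^\delta$ along $x^\iota$ is a polynomial in $\delta$ of degree at most $L$, whose lowest term has degree at most $j$. Up to sign, the coefficient of that term is a single product: that of the diagonal entries selected by $\iota$ at the times without a switch.

Changing the path alters at most two of these entries per switch. Each new entry is either $g_2'(x^*)$ or one of the values $f$ above. Lemma 8 gives

$$\int S^\delta(x^\iota)\,d\nu\ge V(\iota)-Cu(j+1)-U_0. \tag{4.4}$$

It remains to return to the observed path. For the regular function $e^{S^\delta}$, let $R_*^\delta=\max_I(R_I-u|I|)\ge0$, where $I$ ranges over all sets of its coordinates. Lemma 2 and Jensen's inequality give

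$$\mathrm ER_*^\delta\le\alpha^{-1}\log\sum_I(Cn^{-\alpha})^{|I|}\le CLn^{-\alpha}.$$

Also $S^\delta(x^\iota)\le S^\delta+2ju+R_*^\delta$, simultaneously for all $\iota$. Together with (4.3) and (4.4), this proves (4.2) with $U=2U_0+\int R_*^\delta\,d\nu$. □

### 4.3 Frequency of favorable stretches

Take $\ell=\lfloor\min(L/3,u/\gamma')\rfloor$. Then $\ell\le u^2$ and

$$u^2/\ell+\gamma'^2\ell\le C(r+1). \tag{4.5}$$

Divide $[0,L)$ into consecutive pairs of cells, each cell of length $\ell+6$, and discard any remainder. The *core* of a cell omits three times at each end. Put $W_t=w_t(2)-w_t(1)$ and $C_2=4C_1+1$. Call a pair *favorable* if $\sum W_t\ge C_2u$ on its first core and $\sum W_t\le-C_2u$ on its second.

**Lemma 10** *Each pair is favorable with probability at least $ce^{-Cr}$.*

PROOF. It suffices to prove this bound for either inequality, conditionally on the past at the start of its cell.

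Replace $W_t$ by $W_t'=\log|g_2'(x_t)|-\log|g_1'(y_t)|$. The sum over a core changes by two boundary terms. This change exceeds $u$ in absolute value with conditional probability at most $Cn^{-c}$.

Given $\mathcal F_{t-1}$, the variable $W_t'$ has a uniformly bounded exponential moment. By mixing, $\psi(z)=\sum_{j\ge1}\mathrm E(W_j'+\gamma'\mid X_0=z)$ is bounded. The variables

$$\zeta_t=W_t'+\gamma'+\psi(X_t)-\psi(X_{t-1})$$

are martingale differences.

The zeros of $g_1'$ are $\pi/2$ apart. So, whatever $x_{t-1}$ is, some value $x_t\in[0,\pi]$ has $g_1'(y_t)=0$ and $|\cos x_t|\ge2^{-1/2}$. Near that value $W_t'$ is large, and hence $\mathrm P(\zeta_t\ge1\mid\mathcal F_{t-1})\ge c$. Consequently

$$e^{c\theta^2}\le\mathrm E(e^{\theta\zeta_t}\mid\mathcal F_{t-1})\le e^{C\theta^2},\qquad|\theta|\le c .$$

Apply the Paley–Zygmund inequality to $\exp(\pm\theta\sum\zeta_t)$, with the sum over the core. For $0<\theta\le c$ and $\theta^2\ell\ge C$, the conditional probability of each event $\{\pm\sum\zeta_t\ge c\theta\ell\}$ is at least $\frac14e^{-C\theta^2\ell}$.

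Take $\theta$ to be a large constant times $u/\ell+\gamma'$, so that $c\theta\ell\ge(C_2+2)u+\gamma'\ell$. This $\theta$ is permitted if $c_1$ is small, and $\theta^2\ell\le C(r+1)$ by (4.5). For small $c_1$, the boundary probability $Cn^{-c}$ is negligible beside $e^{-Cr}$. □

Let $N$ be the number of favorable pairs. There are at least $cL/u^2$ pairs, so $\mathrm EN\ge cLu^{-2}e^{-Cr}$.

In any pair, either $\iota^0=1$ throughout the first cell or $\iota^0=2$ throughout the second. In each favorable pair, change the channel on the core of one such cell. This raises $V$ by at least $C_2u$ and adds two switches. All switches remain at least three steps apart. Lemma 9 gives

$$\int(S^\delta-S^0)\,d\nu\ge C_2uN-C_1u(2N+2)-U. \tag{4.6}$$

For $N\ge1$ the right side is at least $uN-U$. Hence $\int|S^\delta-S^0|\,d\nu\ge uN-U$ for every value of $N$. If $c_1$ is small, some fixed $|\delta|\le n^{-2}$ therefore satisfies

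$$\mathrm E|S^\delta-S^0|/L\ge cu^{-1}e^{-Cr}.$$

Both $S^0/L$ and $S^\delta/L$ have bounded second moments under either model. This follows from Lemma 2 with $I$ containing all coordinates, since their suprema lie in $[-K,K]$. By (2.1), the two sample laws $\mathrm P_0$ and $\mathrm P_\delta$ differ by at most $C/n$. For any estimator $T$,

$$\mathrm E_0|T-S^0/L|+\mathrm E_\delta|T-S^\delta/L|\ \ge\ \int\frac{|S^\delta-S^0|}L\,d(\mathrm P_0\wedge\mathrm P_\delta)\ \ge\ \frac cu\,e^{-Cr}-\frac C{\sqrt n}.$$

The last term is negligible for small $c_1$. This proves the lower bound in the main range for $L\le n$. For $L=\infty$, use the case $L=n$, which changes $r$ by less than one, together with (3.8).

### 4.4 The polynomial range

If $r>c_1u$, it suffices to prove $\mathcal R_n\ge cn^{-2}$. Use $m(X_t)=a\sin x_t$, for which $\lambda_2=-\infty$ and $\lambda_1=\log a+O(1)$.

For $L=\infty$, the exponent increases by at least one over some fixed interval $1\le a\le a_1$. So two values of $a$ within $n^{-2}$ of each other have exponents at least $cn^{-2}$ apart.

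For finite $L$, put $\pi_j=\prod_{0\le t<j}a\cos x_t$. Then $\|J_{0,L}\|^2=\sum\pi_j^2$, where $(L-p+1)_+\le j\le L$. On the event $|\cos x_0|\ge1/2$, which has probability at least $c$, we have for $a\ge1$

$$\frac{\partial\log\|J_{0,L}\|}{\partial\log a}=\frac{\sum j\pi_j^2}{\sum\pi_j^2}\ge cL .$$

On this event, the LLEs for $a=1$ and $a=1+n^{-2}$ differ by at least $cn^{-2}$.

In both cases the two sample laws differ by at most $C/n$, and the two-point inequality applies as before. This completes the proof of Theorem 1. □

## 5 Application to testing for chaos

**Corollary 2** *Reject the hypothesis $\lambda_1\le0$ when $\tilde\Gamma_1>C_0/\log n$. Uniformly over $\mathcal M$, this test has size at most $n^{-c}$. It has power at least $1-n^{-c}$ whenever $\lambda_1>2C_0/\log n$.*

*Conversely, under the conditions of Theorem 1, the family (4.1) contains two members of $\mathcal M$, one with $\lambda_1=0$ and one with $\lambda_1\ge c/\log n$, for which the rejection probabilities of any test differ by at most $C/n$.*

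PROOF. The first part is Lemma 7. For the second, take expectations in (4.6) with $L=n$ and $\gamma=0$. Since $\mathrm E_0S^0\ge0$, some $|\delta|\le n^{-2}$ has $\mathrm E_0S^\delta/n\ge c/u$. By (2.1) and the second moment bound, changing the law to $\mathrm P_\delta$ costs at most $Cn^{-1/2}$. Then (3.8) gives $\lambda_1(m_\delta)\ge c/u$, and (2.1) gives the assertion about tests. □

Over this class, the sample size needed to distinguish $\lambda_1\le0$ from $\lambda_1\ge\epsilon$ is therefore $\exp\{\Theta(1/\epsilon)\}$ as $\epsilon\to0$.

## 6 Concluding remarks

Theorem 1 gives a precise form to the statistical advantage of local over global exponents. Polynomial accuracy lasts up to horizons of order $\log n$. In the absence of a gap, accuracy then deteriorates until horizons of order $\log^2n$, where it settles at $1/\log n$. Local exponents at that last horizon already yield a rate-optimal estimator of the global exponent.

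These are worst-case statements, and they do not conflict with faster rates at particular models. The constants in the two exponentials of (1.3) are not shown to agree, so the risk is determined up to a constant factor only when $r_n$ is bounded. The estimators use the constants of the class, and we have not calibrated them for practical sample sizes. Unbounded regression functions and compactly supported noise are not covered.
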